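# The Growth of Min-Entropy Leakage in Non-Terminating Finite-State Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a bounded error, how the min-entropy leakage of a non-terminating probabilistic finite-state system can depend on time. For synchronous systems with real transition probabilities, a non-negative sequence occurs exactly when it is a linear function plus a term of uniformly bounded oscillation on the intervals $[n,2n]$. For the min-entropy capacity of interactive transducers the same holds with a non-decreasing second term. For transducers with rational probabilities, the linear rate is computable, and the finite limits of the capacity are exactly the non-negative left-computable reals. Convergence is decidable in polynomial time if the transducer is strongly connected, and undecidable if it has two components.

## 1 Introduction

Min-entropy leakage [18] measures how much an observation helps an attacker to guess a secret in one attempt. A system that never terminates has a leakage value at every time $n$, and the analyst needs to know how this sequence behaves. Chothia and Kawamoto [8] raise this question in their work on statistical estimation. They prove convergence when the number of secrets is bounded. They also show that new secrets can decrease the leakage, so that a limit need not exist.

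Several special cases are understood. Boreale et al. [4] treat repeated observations of a fixed secret. For two equally likely secrets, the limit in a finite-state system can be approximated by the algorithm of Chen and Kiefer [7]. Biondi et al. [2] treat Shannon leakage. The closest work is by Mestel [14], who proves that the min-entropy capacity of a *deterministic* interactive transducer grows either linearly or at most logarithmically, and decides which in polynomial time. He leaves the growth for *probabilistic* transducers as an open problem.

This paper answers both questions for synchronous finite-state systems, which handle one symbol of each stream per step. With real probabilities we characterise all possible sequences up to $O(1)$ (Theorems 1 and 2). The gap between linear and logarithmic growth survives randomisation. Below that gap almost everything else is possible: the leakage can grow like $\sqrt{\log n}$ or $\log\log n$, or swing forever between a constant and $\log n$.

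With rational probabilities we realise every admissible sublinear behaviour that is computable in small space, and we characterise the possible limits and logarithmic coefficients of the capacity (Theorem 3). Finally we locate the boundary of decidability between one and two strongly connected components (Theorems 4 and 5).

Several ingredients come from other subjects. Section 3 builds on arguments for the joint spectral radius of non-negative matrices, as in Bui [6]. Protasov and Jungers [15] and Varney and Morris [20] study irregular growth of matrix products, and the latter consider regularity conditions similar to ours.

Our constructions use Rabin's encoding of words as probabilities [16] and a quadratic equality test in the style of Bertoni [1]. Storing an infinite sequence in the bias of a coin appears in [17]. Repeating a very weak test goes back to Freivalds [11], and underlies the undecidability results of [9, 12].

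## 2 Preliminaries

Logarithms are to base 2. We write $a_n\asymp b_n$ if the ratio is bounded above and below by positive constants. Constants may depend on the system but not on $n$.

A *(finite-state) system* has states $1,\dots,d$ and starts in state 1. In state $i$ it produces a secret symbol $x$ and an observable symbol $y$, and moves to state $j$, with probability $N(x,y)[i,j]$. All alphabets are finite. Let $X^{(n)}$ and $Y^{(n)}$ be the first $n$ symbols of the two streams, with joint distribution $P^{(n)}$.

- The a priori vulnerability is $V(X^{(n)})=\max_{\mathbf x}\sum_{\mathbf y}P^{(n)}[\mathbf x,\mathbf y]$.
- The a posteriori vulnerability is $V(X^{(n)}|Y^{(n)})=\sum_{\mathbf y}\max_{\mathbf x}P^{(n)}[\mathbf x,\mathbf y]$.
- The min-entropy leakage is $\mathcal L_n=\log V(X^{(n)}|Y^{(n)})-\log V(X^{(n)})$.

A *transducer* [14] interacts with a secret holder and an observer. In state $i$ it receives $x$ from the holder and $a$ from the observer. With probability $N(x,a,h,y)[i,j]$ it returns $h$ to the holder and $y$ to the observer, and moves to $j$. Strategies $\alpha$ of the holder and $\beta$ of the observer map each party's past outputs to its next input. Put
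$$W_n(\mathbf y|\alpha,\beta)=\sum_{h_1,\dots,h_n}\ \prod_{t=1}^n N\big(\alpha(h_{<t}),\beta(y_{<t}),h_t,y_t\big),$$
$$Z_n=\max_\beta\sum_{\mathbf y}\max_\alpha\sum_j W_n(\mathbf y|\alpha,\beta)[1,j].$$
The *min-entropy capacity* is $\mathcal C_n=\log Z_n$. It is the largest leakage about $\alpha$ over all priors and observer strategies [5, 14]. It is non-negative and non-decreasing in $n$.

A transducer is *plain* if $a$ and $h$ each take only one value. Feeding it independent uniform secret symbols gives a system with $\mathcal L_n=\mathcal C_n$. Capacities add when plain transducers run independently in parallel.

The transition graph has an edge $i\to j$ if some matrix $N(\cdot)$ has a positive $(i,j)$ entry. We discard unreachable states. A *component* is a strongly connected component of this graph.

## 3 Restrictions on the Growth of Leakage

This section proves the necessary conditions. To cover both models, we allow the matrices $N(x,a,h,y)$ to be arbitrary non-negative matrices such that $Z_n>0$ for all $n$. The a posteriori vulnerability of a system is then of the form $Z_n$, with trivial $a$ and $h$. So is the a priori vulnerability, using the matrices $\sum_yN(x,y)$.

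### 3.1 Useful Lemmas

Define $S_0=I$ and
$$S_n[i,j]=\max_\beta\sum_{\mathbf y}\max_\alpha W_n(\mathbf y|\alpha,\beta)[i,j].$$
Let $\|S_n\|$ be the largest entry of $S_n$. Let $\tau_n$ be the largest entry whose two indices lie in the same component.

**Lemma 3.1** For all $n,m,i,j$,
$$\max_l S_n[i,l]\,S_m[l,j]\ \le\ S_{n+m}[i,j]\ \le\ \sum_l S_n[i,l]\,S_m[l,j].$$

*Proof:* For the lower bound, the observer plays optimal strategies for the two factors in succession. For each $\mathbf y=\mathbf y'\mathbf y''$, the holder does the same with her maximisers for $\mathbf y'$ and $\mathbf y''$. We keep only the paths that are in $l$ at time $n$.

For the upper bound, fix $\beta$ and let $\beta_{\mathbf y'}$ be its continuation after $\mathbf y'$. Split the paths according to the state and the holder's outputs at time $n$. Bounding each continuation of $\alpha$ by the best one gives
$$W_{n+m}(\mathbf y'\mathbf y''|\alpha,\beta)[i,j]\le\sum_l W_n(\mathbf y'|\alpha,\beta)[i,l]\,\max_{\alpha'}W_m(\mathbf y''|\alpha',\beta_{\mathbf y'})[l,j].$$
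Now maximise over $\alpha$, sum over $\mathbf y''$, and then sum over $\mathbf y'$. □

In particular, $S_n[i,j]>0$ exactly when the graph has a path of length $n$ from $i$ to $j$.

**Lemma 3.2** We have $Z_n\asymp\|S_n\|$, and the limit $\rho=\lim\|S_n\|^{1/n}$ exists and is positive. If $c\le1$ is the least positive number among the $S_t[i,j]\rho^{-t}$ with $0\le t<d$, then
$$\rho^n/d\ \le\ \tau_n\ \le\ \rho^n/c. \tag{1}$$

*Proof:* Clearly $\max_jS_n[1,j]\le Z_n\le d\|S_n\|$. If $i$ is reached in $t<d$ steps, then
$$S_t[1,i]\,S_n[i,j]\le S_{n+t}[1,j]\le d\,\|S_t\|\,Z_n .$$
Hence $Z_n\asymp\|S_n\|$.

The sequence $d\|S_n\|$ is submultiplicative, so $\rho$ exists by Fekete's lemma. From $S_t[i,i]^k\le S_{kt}[i,i]$ we get $S_t[i,i]\le\rho^t$. The graph has a cycle, so $\rho>0$.

If $i$ and $j$ share a component, choose $t<d$ with $S_t[j,i]>0$. Then $S_n[i,j]S_t[j,i]\le\rho^{n+t}$, which gives the upper bound in (1).

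For the lower bound, cut a path of length $kn$ into $k$ pieces of length $n$. Fewer than $d$ pieces change component. Thus $\|S_{kn}\|\le d^k\|S_n\|^d\,\tau_n^{k-d}$ for $k\ge d$. Take $k$-th roots and let $k\to\infty$. □

### 3.2 The Linear Term and the Remainder

The next proof shortens a long history by removing the time spent inside components, and then pads it to a prescribed length.

**Proposition 1** There is a non-decreasing $f$ with $\sup_n(f(2n)-f(n))<\infty$ such that
$$\log Z_n=n\log\rho+f(n)+O(1).$$
If the graph is strongly connected, we can take $f=0$. If the matrices are rational, $\log\rho$ can be computed from them to any precision.

*Proof:* The last two claims follow from (1). In the strongly connected case $\tau_n=\|S_n\|$. In the rational case $\tau_n$ is computable, and $\rho\le d\|S_1\|$ gives a computable positive lower bound on $c$.

For the first claim, divide all matrices by $\rho$. Then $\rho=1$ and $\|S_n\|\ge1/d$. It suffices to prove
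$$\max_{m\le2n}\|S_m\|=O(\|S_n\|), \tag{2}$$
since we can then take $f(n)=\max_{m\le n}\log\|S_m\|$.

For a component $K$, put $\tau^K_t=\max_{i,j\in K}S_t[i,j]$. The sequence $d\tau_t^K$ is submultiplicative. Hence either $\tau^K_t\to0$, or $\tau_t^K\ge1/d$ for all $t$. In the second case we call $K$ *critical*.

Let $k=4d$ and $c_1=(c^2/d)^k$. Choose $m_0$ so that $\tau_t^K<c_1$ for every non-critical $K$ and every $t\ge\lfloor m_0/k\rfloor$.

We may assume $n\ge 2(d+kd)$. Let $m$ attain the maximum in (2). If $m<m_0$, then (2) follows from $\|S_n\|\ge1/d$. Otherwise write $m=m_1+\dots+m_k$ with each $m_e\in\{\lfloor m/k\rfloor,\lceil m/k\rceil\}$. By Lemma 3.1 there are states $i_0,\dots,i_k$ with
$$\prod_{e=1}^kS_{m_e}[i_{e-1},i_e]\ \ge\ d^{-k}\|S_m\| .$$
Call a factor *internal* if its two states share a component. Fewer than $d$ factors are not internal.

In each internal factor, replace $m_e$ by the length of a shortest path between its two states. The factor was at most $1/c$ and is now at least $c$. The new product $\Pi$ therefore satisfies $\Pi\ge c_1\|S_m\|$. Its total length is
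$$n'\le d(2n/k+1)+kd\le n.$$

Fix one internal factor, with original value $v$ and component $K$. The same calculation gives $\Pi\ge c_1\|S_m\|/v$. On the other hand, $\Pi\le\|S_{n'}\|\le\|S_m\|$ by the choice of $m$. Hence $v\ge c_1$, and $K$ is critical.

Choose $i,j\in K$ with $S_{n-n'}[i,j]\ge1/d$. At a state of the chain that lies in $K$, insert a shortest path to $i$, then this factor, then a shortest path back from $j$. For some $0\le t<2d$ we obtain
$$c^2\,\Pi/d\ \le\ \|S_{n+t}\|\ \le\ d\,\|S_t\|\,\|S_n\|.$$
This proves (2). □

## 4 Characterising the Possible Sequences

We now show that Proposition 1 is the only restriction.

### 4.1 Useful Lemmas

A *weighted automaton* consists of non-negative matrices $M_\sigma$ and column vectors $r_\sigma$, indexed by input symbols $\sigma$, such that every entry of $M_\sigma\mathbf 1+r_\sigma$ is at most 4. For a word $w$, let $M_w$ be the product of its matrices. With $e_1$ the first unit row vector, put
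$$\mathrm{mass}(w)=e_1M_w\mathbf 1,\qquad \mathrm{pay}(w)=\sum_{t\le|w|}e_1M_{w_{<t}}r_{w_t}.$$

We describe such automata as randomised finite-state devices carrying a weight, initially 1. A transition may multiply the weight and may pay out a multiple of it. Then mass is the expected final weight and pay is the expected total payment.

**Lemma 4.1** For every weighted automaton there is a plain transducer, with one more state, such that
$$\max_{|w|=n}\big(\mathrm{pay}(w)+\mathrm{mass}(w)\big)\ \le\ 2^{\mathcal C_n}\ \le\ \max_{|w|\le n}\big(\mathrm{pay}(w)+\tfrac87\mathrm{mass}(w)\big).$$
It is rational if the automaton is.

*Proof:* The inputs are pairs $(\sigma,z)$ with $z\in\{1,\dots,8\}$, and the outputs lie in $\{1,\dots,8\}$. The new *noise state* is absorbing and produces independent uniform outputs. In any other state $i$, the transducer acts as follows.

- With probability $M_\sigma[i,j]/8$ it outputs $z$ and moves to $j$.
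- With probability $r_\sigma[i]/8$ it outputs $z$ and enters the noise state.
- Otherwise it outputs a uniform symbol different from $z$ and enters the noise state.

Fix inputs $(w,\mathbf z)$ and an output $\mathbf y$, all of length $n$. If $\mathbf z=\mathbf y$, the probability of $\mathbf y$ is $8^{-n}(\mathrm{pay}(w)+\mathrm{mass}(w))$. If they first differ at time $t$, it is at most $8^{-n}(\mathrm{pay}(w_{<t})+\frac87\mathrm{mass}(w_{<t}))$. Maximise over the inputs and sum over the $8^n$ outputs. □

Let $\dashv$ be a distinguished input symbol. A *round* is a word $u=v{\dashv}$ in which $v$ does not contain $\dashv$. The automaton *works in rounds* if it pays only on $\dashv$ and, for every round,
$$\mathrm{mass}(v)\le1,\qquad e_1M_u=(1-\lambda(u))\,e_1\quad\text{for some }\lambda(u)\in[0,1].$$
Write $\psi(u)=\mathrm{pay}(u)$ and define
$$\Phi_n=\max_{|u|\le n}\frac{\psi(u)}{\lambda(u)+|u|/n},\qquad \xi=\sup_u\frac{\psi(u)}{\lambda(u)}.$$
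Here $u$ ranges over rounds, $0/0=0$, and $\psi/0=\infty$ for $\psi>0$.

**Lemma 4.2** If the automaton works in rounds, the transducer of Lemma 4.1 satisfies $2^{\mathcal C_n}\asymp1+\Phi_n$ and
$$\xi\le\lim_n2^{\mathcal C_n}\le\max(\xi,8/7).$$

*Proof:* Let $w$ have length at most $n$ and consist of rounds $u_1,\dots,u_k$ followed by an unfinished round. Put $\mu_i=\prod_{l<i}(1-\lambda(u_l))$. Then
$$\mathrm{pay}(w)=\sum_i\mu_i\psi(u_i),\qquad \sum_i\mu_i\lambda(u_i)=1-\mu_{k+1},\qquad \mathrm{mass}(w)\le\mu_{k+1}.$$
Hence $\mathrm{pay}(w)\le2\Phi_n$. For finite $\xi$ we also get $\mathrm{pay}(w)\le\xi(1-\mu_{k+1})$. Both upper bounds follow.

Repeating a round $u$ for $t$ times pays
$$\psi(u)\sum_{i<t}(1-\lambda(u))^i\ \ge\ \frac{\psi(u)}{\lambda(u)+1/t},$$
because $(1-\lambda)^t\le1/(1+\lambda t)$. Extending a word cannot decrease its pay. So $t=\lfloor n/|u|\rfloor$ gives $2^{\mathcal C_n}\ge\Phi_n/2$, and $t\to\infty$ gives the lower bound on the limit. Finally, $2^{\mathcal C_n}\ge1$. □

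For a finite or infinite word $v$ over $\{1,\dots,B-2\}$, let $\mathrm{val}(v)=\sum_iv_iB^{-i}$. While reading a finite $v$, a finite-state device can sample a bit with mean $\mathrm{val}(v)$. At $v_i$ it settles on 1 with probability $v_i/B$, remains undecided with probability $1/B$, and otherwise settles on 0. A bit still undecided at the end is 0.

To *compare* $v$ and $v'$, the device samples independent bits $a_1,a_2$ with mean $\mathrm{val}(v)$ and $a_1',a_2'$ with mean $\mathrm{val}(v')$. It then multiplies its weight by
$$1-(a_1-a_1')(a_2-a_2')\in\{0,1,2\}.$$

**Lemma 4.3** The expected multiplier is 1 if $v=v'$. If $v\ne v'$ and their longest common prefix has length $s$, it is $1-\epsilon$ with $B^{-2s-4}\le\epsilon\le B^{-2s}$.

*Proof:* By independence, $\epsilon=(\mathrm{val}(v)-\mathrm{val}(v'))^2$. Read missing digits as 0. Position $s+1$ contributes at least $B^{-s-1}$ to the difference in absolute value. Later positions contribute at most $B^{-s-1}(B-2)/(B-1)$. So the absolute difference is at least $B^{-s-2}$, and it is clearly at most $B^{-s}$. □

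### 4.2 Characterisation (when the secret distribution is the worst case)

**Theorem 1** For a real sequence $(\ell_n)$ the following are equivalent.

1. Some transducer with real probabilities has $\mathcal C_n=\ell_n+O(1)$.
2. Some plain transducer with real probabilities has $\mathcal C_n=\ell_n+O(1)$.
3. $\ell_n=Rn+f(n)+O(1)$, where $R\ge0$, $f$ is non-decreasing, and $f(2n)-f(n)$ is bounded.

*Proof:* Clearly 2 implies 1. By Proposition 1 and $\mathcal C_n\ge0$, condition 1 implies 3. We prove that 3 implies 2.

Take $B=4$ and any infinite word $\delta$ over $\{1,2\}$. Let $D_s$ be the number of 2s among its first $s$ symbols. Consider the following automaton with inputs $1,2,\dashv$.

While reading $v$, it samples two bits with mean $\mathrm{val}(v)$. Independently, it keeps a flag that survives each symbol 1 with probability $1/16$ and always survives a 2. On $\dashv$ it pays out its weight if the flag has survived. It then compares $v$ with $\delta$ and restarts. The comparison needs only two tosses of a coin with the fixed bias $\mathrm{val}(\delta)$.

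This automaton works in rounds. Suppose the longest common prefix of $v$ and $\delta$ has length $s$. Then the round $u=v{\dashv}$ satisfies
$$\lambda(u)\asymp16^{-s},\qquad\psi(u)\le16^{D_s-s},\qquad|u|\ge s+1.$$
The last two bounds are equalities for $v=\delta_1\cdots\delta_s$. With $T_s=(s+1)16^s$, this gives
$$\Phi_n\asymp\max_{s<n}\frac{16^{D_s}}{1+T_s/n}.$$

Suppose $T_s\le n<T_{s+1}$. The term with index $s$ is at least $16^{D_s}/2$, and earlier terms are at most $16^{D_s}$. Since $16^{D_t}/T_t$ is non-increasing in $t$, later terms are at most $n16^{D_{s+1}}/T_{s+1}\le16^{D_s+1}$. By Lemma 4.2,
$$\mathcal C_n=4D_s+O(1)\qquad(T_s\le n<T_{s+1}). \tag{3}$$

Now let $f(2n)-f(n)\le\Delta$ for all $n$. Since $T_{s+1}\le32T_s$, we have $0\le f(T_{s+1})-f(T_s)\le5\Delta$. Choose a positive integer $k\ge5\Delta/4$ and put
$$D_s=\left\lfloor\frac{f(T_s)-f(1)}{4k}\right\rfloor .$$
This sequence starts at 0 and has increments 0 or 1, so it comes from some $\delta$. By (3), $k$ parallel copies of the corresponding transducer have capacity $f(n)+O(1)$.

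If $R>0$, add $\lceil R\rceil$ memoryless binary symmetric channels in parallel, each transmitting correctly with probability $2^{R/\lceil R\rceil-1}$. They contribute exactly $Rn$. □

In particular, every probabilistic transducer has $\mathcal C_n=Rn+O(\log n)$. The transducers in (3) have at most 19 states and two components, and they differ only in the bias of one coin.

### 4.3 Characterisation (when the system generates the secrets)

We return to the leakage sequence considered in [8], which need not be monotone.

**Theorem 2** Let $\ell_n\ge0$. Some finite-state system with real probabilities has $\mathcal L_n=\ell_n+O(1)$ if and only if $\ell_n=Rn+f(n)$, where $R\ge0$ and
$$\sup_n\ \max_{n\le m\le2n}|f(m)-f(n)|<\infty. \tag{4}$$

*Proof:* For necessity, apply Proposition 1 to both vulnerabilities and subtract. Condition (4) gives $f(n)=O(\log n)$, so $\ell_n\ge0$ forces $R\ge0$.

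Conversely, let the positive integer $\Delta$ bound (4). For $2^k\le n<2^{k+1}$, put $f_1(n)=f(2^k)+\Delta k$. Then $f_1$ is non-decreasing and $f_1(2n)-f_1(n)\le2\Delta$. Theorem 1 gives a plain transducer, with some input alphabet $\mathcal X$, such that
$$\mathcal C_n=\ell_n+\Delta\log n+O(1).$$
We build two systems over the secret alphabet $\mathcal X\times\{0,1\}^\Delta$, whose size we call $A$.

The first draws uniform secrets and feeds their $\mathcal X$-parts to the transducer. Its a priori and a posteriori vulnerabilities are $A^{-n}$ and $A^{-n}2^{\mathcal C_n}$.

The second has a constant observable, uniform $\mathcal X$-parts, and $\Delta$ independent bit streams. Each stream starts by producing zeros. After each of these zeros it switches, with probability $1/2$, to producing fair bits forever. Its most likely word is $0^n$, with probability $(n+1)2^{-n}$. Both vulnerabilities of this system therefore equal $A^{-n}(n+1)^\Delta$.

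Choose between the two systems by one initial fair coin. Each vulnerability of the mixture is within a factor 2 of the larger of the two corresponding vulnerabilities. Hence
$$\mathcal L_n=\max(\mathcal C_n,\Delta\log n)-\Delta\log n+O(1)=\ell_n+O(1).\qquad\square$$

## 5 Systems with Rational Probabilities

The construction above stores a whole sequence in one real number. This section replaces that number by a computation, which the input supplies and the automaton checks.

### 5.1 Checking Computations

Let $\mathcal M$ be a deterministic one-tape Turing machine that stays within its initial tape. Write its configurations as words over $\{1,\dots,B-2\}$, with one symbol per cell. Let $\mathcal I$ be a regular set of initial configurations on which it halts.

For a configuration $\gamma$, let $\lambda_0(\gamma)$ and $\psi_0(\gamma)$ be the means of two bits that a finite-state device with rational probabilities can sample while reading $\gamma$. Assume that
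$$\psi_0(\gamma)\le B^{-6|\gamma|}\quad\text{for every configuration }\gamma. \tag{5}$$
A round $\gamma_0\#\gamma_1\#\cdots\#\gamma_t{\dashv}$ is *genuine* if it lists the complete computation from some $\gamma_0\in\mathcal I$.

**Lemma 5.1** One can construct a rational automaton working in rounds such that

- genuine rounds have $\lambda=\lambda_0(\gamma_t)$ and $\psi=\psi_0(\gamma_t)$;
- all other rounds have $\psi\le\lambda$.

The transducer obtained from it by Lemma 4.1 has two components.

*Proof:* The finite control checks the format. Each block must be a configuration, the first must lie in $\mathcal I$, the last must be halting, and the others must have successors. On a format error the automaton abandons all pending tests, waits for $\dashv$, and restarts with unchanged weight and no payment.

The successor of $\gamma_i$ can be generated with finite memory while $\gamma_i$ is read. Using fresh coins, the automaton compares it with $\gamma_{i+1}$ and applies the multiplier at the separator after $\gamma_{i+1}$. At most two comparisons are pending at any time.

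The automaton also samples the $\lambda_0$-bit and the $\psi_0$-bit of the current block. On $\dashv$, after the last comparison, it pays out its weight if the $\psi_0$-bit is 1. It then sets the weight to zero if the $\lambda_0$-bit is 1, and restarts.

By independence, the mass of an unfinished round is a product of expected multipliers, and so is at most 1. For a well-formed round, let $\kappa$ be the product of all its expected multipliers. Then
$$1-\lambda=\kappa\,(1-\lambda_0(\gamma_t)),\qquad\psi=\kappa\,\psi_0(\gamma_t).$$

A genuine round has $\kappa=1$. In any other well-formed round, consider the last $i$ for which $\gamma_{i+1}$ is not the successor of $\gamma_i$. Successors preserve length, so $|\gamma_{i+1}|=|\gamma_t|=:s$. Lemma 4.3 and (5) give
$$1-\kappa\ \ge\ B^{-2s-4}\ \ge\ \psi_0(\gamma_t). \tag{6}$$
Thus $\psi\le\lambda$. Ill-formed rounds have $\psi=0$.

From any state, two consecutive head symbols cause a format error, after which $\dashv$ returns to the start. So the reachable states of the automaton form one component. The noise state is the other. □

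Rounds that are not genuine have ratios at most 1 in the definitions of $\Phi_n$ and $\xi$. They can therefore be ignored in Lemma 4.2.

### 5.2 Growth Rates and Limits

A real number is *left-computable* if it is the supremum of a computable sequence of rationals. It is *limit-computable* if it is the limit of such a sequence.

**Theorem 3** The following hold for transducers with rational probabilities. Plain transducers suffice for all the constructions.

- (a) Let $g:\mathbb N\to\mathbb N$ be non-decreasing with bounded increments, and suppose $g(k)$ is computable in space $o(k)$. Then some transducer has $\mathcal C_n=g(\lfloor\log n\rfloor)+O(1)$.
- (b) The finite values of $\lim\mathcal C_n/\log n$ are exactly the non-negative limit-computable reals.
- (c) The finite values of $\lim\mathcal C_n$ are exactly the non-negative left-computable reals.

*Proof:* (a) Let the positive integer $\Delta$ bound the increments. Using $3\Delta$ parallel copies, we may replace $g$ by $\lfloor(g-g(0))/(3\Delta)\rfloor$. So assume that the increments are at most 1 and that $g(k)\le k/3$.

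The machine starts on $s$ cells containing an integer $b$ in binary, followed by blanks. It computes
$$k_s=(2b+1)s+\lfloor\log s\rfloor,\qquad j_s=\lfloor g(k_s)/b\rfloor .$$
It then runs an $s$-bit binary counter through all its values, and halts with exactly $j_s$ cells marked.

Neither the machine nor $B$ depends on $b$, so we can now fix $b\ge2$ with $2^b\ge B^6$. Note that $j_s\le s$. For all $s$ beyond some $s_0$, the computation of $j_s$ fits on the tape and takes $2^{o(s)}$ steps. The counter takes $\Theta(2^s)$ steps. Let $\mathcal I$ consist of the initial configurations with this $b$ and with $s\ge s_0$.

For a configuration with $s$ cells, $j$ of them marked, put
$$\lambda_0=4^{-bs},\qquad\psi_0=4^{-bs}2^{bj}.$$
Both are products of one probability per cell, and (5) holds.

The genuine round $u_s$ has length $\asymp s2^s$, so $|u_s|/\lambda(u_s)\asymp2^{k_s}$. Its term in $\Phi_n$ is therefore
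$$\asymp\ \frac{2^{g(k_s)}}{1+2^{k_s}/n}.$$
This is $O(2^{g(\lfloor\log n\rfloor)})$, because $g(k)$ is non-decreasing and $g(k)-k$ is non-increasing. The numbers $k_s$ have bounded gaps, so the largest $s$ with $k_s\le\log n$ attains this order. For large $n$ it also satisfies $|u_s|\le n$. Lemma 4.2 completes the proof of (a).

(b) The condition is necessary because $2^{\mathcal C_n}$ is a computable sequence of rationals.

Conversely, let a machine list rationals converging to $\theta\ge0$. Let $\theta_k$ be the last one listed within $\log(k+1)$ steps, or 0 if there is none. Fix an integer $\Delta>\theta$ and put $g(0)=0$. Let $g(k+1)=g(k)+\Delta$ if $g(k)<\theta_kk$, and $g(k+1)=g(k)$ otherwise. Then $g(k)/k\to\theta$, and $g(k)$ is computable in space $O(\log k)$. Apply (a).

(c) The condition is necessary because $\mathcal C_n$ is computable and non-decreasing.

Conversely, first let $\zeta\ge8/7$ be left-computable, and choose an integer $H>\zeta$. On $s$ blank cells, the machine runs an enumeration of the dyadic numbers in $[0,\zeta/H)$ for $s$ steps. It halts with the largest number found, or 0, written in binary.

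For a configuration with $s$ cells displaying the binary fraction $x$, put
$$\lambda_0=B^{-6s}/H,\qquad\psi_0=B^{-6s}x .$$
A bit with mean $x$ is sampled by stopping at each digit with probability $1/2$ and returning that digit, or 0 if the tape ends first. Over genuine rounds, $\sup\psi/\lambda=\zeta$. Lemma 4.2 gives $2^{\mathcal C_n}\to\zeta$.

Now let $\ell>0$ be left-computable. Choose a rational $q\in(0,1)$ such that $\zeta=(2^\ell-1+q)/q\ge8/7$. Add an initial state that acts as the transducer just built with probability $q$, and as its noise state otherwise. This replaces $2^{\mathcal C_n}$ by $1-q+q2^{\mathcal C_n}$, which tends to $2^\ell$. The case $\ell=0$ is trivial. □

For example, a rational finite-state system with uniform secrets can leak $\log\log n+O(1)$ or $\log^*n+O(1)$ bits. Its leakage can also converge to an uncomputable number, such as Chaitin's $\Omega$.

The mixture in the proof of Theorem 2 preserves rationality. So rational systems also realise $\mathcal L_n=g(\lfloor\log n\rfloor)+O(1)$ for every $g:\mathbb N\to\mathbb N$ that is computable in space $o(k)$ and has $|g(k+1)-g(k)|$ bounded.

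## 6 Deciding the Growth of Leakage

Throughout this section transducers are rational, and $R=\lim\mathcal C_n/n$. By Proposition 1, $R$ can be approximated to any precision. No such algorithm exists for the Shannon capacity of finite-state channels [10]. We now ask whether $R=0$, and whether $\mathcal C_n$ has a finite limit.

### 6.1 One Component

Let $\pi$ be the stationary distribution of a strongly connected transducer under independent uniform inputs. All its entries are positive. Call the transducer *non-interfering from $\pi$* if $\pi W_n(\mathbf y|\alpha,\mathbf a)\mathbf 1$ is independent of $\alpha$ for all $n$, all $\mathbf y$, and all fixed sequences $\mathbf a$ of observer inputs.

**Theorem 4** Consider a strongly connected transducer. If it is non-interfering from $\pi$, then $\mathcal C_n$ converges to a limit of at most $\log(1/\pi[1])$. Otherwise $\mathcal C_n=Rn+O(1)$ with $R>0$. The two cases can be distinguished in polynomial time.

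*Proof:* Assume non-interference, and fix any strategy $\alpha_0$. Since $\beta$ and $\mathbf y$ determine the observer's inputs,
$$e_1W_n(\mathbf y|\alpha,\beta)\mathbf 1\ \le\ \pi W_n(\mathbf y|\alpha_0,\beta)\mathbf 1\,/\,\pi[1].$$
Maximising over $\alpha$ and summing over $\mathbf y$ gives $Z_n\le1/\pi[1]$. Convergence follows from monotonicity.

Now suppose that non-interference fails at length $T$. Start from $\pi$ and run $k$ blocks of length $T$. The observer's inputs $\mathbf A$ are independent and uniform. In block $e$ the holder uses an independent strategy $\alpha_e$, chosen uniformly among all strategies for $T$ steps.

The resulting inputs are uniform and independent of the past. So each block starts in a state with distribution $\pi$, independent of $\alpha_e$ and $\mathbf A_e$. The mutual information $I(\alpha_e;\mathbf A_e,\mathbf Y_e)$ is therefore the same number $I_0>0$ in every block. By independence of the $\alpha_e$ and $\mathbf A$,
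$$I(\alpha_1,\dots,\alpha_k;\mathbf Y\mid\mathbf A)=I(\alpha_1,\dots,\alpha_k;\mathbf A,\mathbf Y)\ge kI_0 .$$
The mutual information across a channel $W$ is at most $\log\sum_y\max_xW(y|x)$ [13, Lemma 2]. Applying this for each value of $\mathbf A$ gives $kI_0\le\log(d\|S_{kT}\|)$. Hence $R\ge I_0/T>0$. Proposition 1 gives the bounded remainder.

It remains to test non-interference. Fix an input $x_0$ and put $\bar N(x,a,y)=\sum_hN(x,a,h,y)$. Let $F$ be the smallest space of row vectors containing $\pi$ and invariant under all $N(x,a,h,y)$. Let $G$ be the smallest space of column vectors containing $\mathbf 1$ and invariant under all $\bar N(x_0,a,y)$. We claim that non-interference is equivalent to
$$u\,\big(\bar N(x,a,y)-\bar N(x_0,a,y)\big)\,v=0\qquad\text{for all }u\in F,\ v\in G,\ x,\ a,\ y. \tag{7}$$

Consider two strategies that differ at only one history, where they play $x$ and $x_0$, and that play $x_0$ at all its proper extensions. The difference between their probabilities of $\mathbf y$ has the form in (7). Here $u$ is $\pi$ times the matrices along that history, and $v$ is the product of the subsequent matrices $\bar N(x_0,\cdot,\cdot)$ applied to $\mathbf 1$.

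Every such pair $u,v$ arises in this way, and these vectors span $F$ and $G$. So (7) is necessary. It is also sufficient, because any strategy can be turned into the constant strategy $x_0$ by such changes, treating the longest histories first.

Finally, $\pi$ and bases of $F$ and $G$ can be computed in polynomial time, as in the equivalence test of Tzeng [19]. It suffices to check (7) on these bases. □

### 6.2 Two Components

One additional absorbing state makes both questions undecidable. The first part below is the leakage counterpart of the theorem of Blondel and Tsitsiklis [3] on the joint spectral radius.

**Theorem 5** For rational transducers, deciding whether $R=0$ is $\Pi^0_1$-complete, and deciding whether $\mathcal C_n$ has a finite limit is $\Sigma^0_2$-complete. Both problems remain hard for plain transducers with two components. The second remains hard when $R=0$ is promised.

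*Proof:* Membership follows because $R\ge0$ is computable, and $2^{\mathcal C_n}$ is a computable non-decreasing sequence of rationals.

Given a Turing machine $\mathcal E$, let $\mathcal M$ start on $s$ blank cells and simulate $s$ steps of $\mathcal E$. It marks one cell for each symbol that $\mathcal E$ prints. Write $j$ for the number of marked cells in a configuration.

For the second problem, use Lemma 5.1 with $\lambda_0=(2B^6)^{-s}$ and $\psi_0=2^j\lambda_0$. Since $\Phi_n\le n$, we have $R=0$. By Lemma 4.2, the limit is finite exactly when $\mathcal E$ prints finitely many symbols. That property is $\Sigma^0_2$-complete.

For the first problem, take $\lambda_0=0$. Let $\psi_0=B^{-6s}$ if $j\ge1$, and $\psi_0=0$ otherwise. Change the automaton so that it doubles its weight instead of paying it out. A well-formed round now multiplies the mass by $\kappa(1+\psi_0)$.

If $\mathcal E$ never prints, this factor is 1 for genuine rounds, and at most 1 for the other well-formed rounds by (6). Ill-formed and unfinished rounds also have mass at most 1. So Lemma 4.1 gives $2^{\mathcal C_n}\le8/7$.

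If $\mathcal E$ prints, some genuine round has a factor greater than 1, and repeating it gives $R>0$. Thus $R=0$ exactly when $\mathcal E$ never prints, which is $\Pi^0_1$-complete. □

Feeding these transducers uniform secrets shows that the existence of a finite limit of $\mathcal L_n$, the question raised in [8], is undecidable for rational finite-state systems.

## 7 Comparison with Statistical Estimation

The behaviours constructed here cannot be detected from trial runs. A transducer from Lemma 4.1 enters its noise state with probability at least $1/2$ at each step, whatever the input. Forcing it into that state after step $t$ bounds its capacity by $3t$. This changes the distribution of $L$ trial runs, of any length, by at most $L2^{-t}$ in total variation. So no fixed number of runs can certify that the leakage converges. Theorem 4 does give such a certificate when the transducer is known and strongly connected.

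Our results have two limitations. For rational probabilities, the space bound in Theorem 3(a) is only shown to be sufficient, so we characterise limits and logarithmic coefficients but not whole sequences. We also do not treat asynchronous models, in which silent steps are erased from the streams.
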